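# Learned ISTA with Top-s Error-based Thresholding: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wu, Guo and Zhang state that learned ISTA (LISTA) with error-based thresholding (EBT) improves on the convergence bound of LISTA with probability $1-\mu(A)s$. We show that this theorem is false as stated. Under its hypotheses, the network can output zero at every layer for every observation, and no choice of threshold coefficients restores the theorem in general. It becomes true after one change: the $\ell_1$ norm in the threshold is taken over the $s$ largest entries only. For this network we prove the whole conclusion, with the original hypotheses and constants, from one triangle inequality and one entrywise estimate. The same argument gives a valid rate for the unmodified network and extends to support selection.

## 1. Introduction

Sparse coding seeks a sparse vector $x^\star\in\mathbb R^n$ from an observation $y=Ax^\star$, where the dictionary $A\in\mathbb R^{m\times n}$ has $m<n$. LISTA [2] unrolls iterative soft thresholding into a network with learned weights and thresholds. Chen et al. [3] proved that it converges linearly when each threshold is matched to the worst error over all codes. Li et al. [1] compute the threshold from the current residual instead. Their main theorem asserts that this gives a better bound for most codes.

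That theorem cannot be proved as written, because it has counterexamples (Proposition 1). **Our short proof is therefore of a corrected statement** (Theorem 1), in which the norm inside the threshold is changed. The weights, the threshold coefficient, the coherence condition, the rate and the event on which the rate improves are all those of [1]. Our results do not contradict the experiments of [1], which use trained parameters.

## 2. Preliminary Knowledge

Let $\mathrm{sh}_b(z)=\mathrm{sign}(z)\max(|z|-b,0)$, applied entrywise. We use two immediate properties:

$$
\mathrm{sh}_b(z)=0\ \text{ if }|z|\le b,\qquad |\mathrm{sh}_b(z)-z|\le b. \tag{1}
$$

Starting from $x^{(0)}=0$, LISTA with coupled weights computes

$$
x^{(t+1)}=\mathrm{sh}_{b^{(t)}}\big(x^{(t)}-r^{(t)}\big),\qquad r^{(t)}=U^{(t)}(Ax^{(t)}-y). \tag{2}
$$

The EBT rule analyzed in [1] is

$$
b^{(t)}=\rho^{(t)}\|r^{(t)}\|_1. \tag{3}
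$$

**Definition 1** [3, 4]. The generalized coherence $\mu=\mu(A)$ is the least value of $\max_{i\ne j}|(UA)_{ij}|$ over all $U\in\mathbb R^{n\times m}$ for which $UA$ has unit diagonal. The set of minimizers is $\mathcal W(A)$.

The definition printed in [1] omits the absolute value, although the proof there uses it. Parts (a) and (b) of Proposition 1 hold under either version.

## 3. Methods

Let $S=\mathrm{supp}(x^\star)$. The proof in [1] uses the inequality

$$
\|(I-UA)e\|_1\le |S|\,\mu\,\|e\|_1\qquad\text{for }\mathrm{supp}(e)\subseteq S. \tag{4}
$$

Each entry of $(I-UA)e$ does have magnitude at most $\mu\|e\|_1$. However, this vector need not be supported in $S$, so there are $n$ entries to add up.

In fact, (4) fails for every over-complete dictionary with $\mu<1$. The matrix $I-UA$ fixes the nonzero vectors of $\ker A$, so one of its columns has $\ell_1$ norm at least $1$. The corresponding unit vector violates (4) with $|S|=1$.

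We therefore add up only $s$ entries. The Ky Fan norm

$$
\|v\|_{(s)}=\max_{|T|=s}\ \sum_{i\in T}|v_i|
$$

satisfies the triangle inequality, being a maximum of seminorms. It equals $\|v\|_1$ for $s$-sparse $v$, and it is at most $s\|v\|_\infty$ for all $v$. The *top-$s$ EBT* rule is

$$
b^{(t)}=\rho^{(t)}\|r^{(t)}\|_{(s)}. \tag{5}
$$

This rule needs no new information, since the coefficient prescribed in [1] already depends on $s$.

## 4. Theoretical Analysis

This section states the results, and Appendix B proves them. Fix an integer $1\le s\le n$ and a bound $B>0$. The hypotheses of [1] are

$$
(2s-1)\mu<1,\qquad U^{(t)}\in\mathcal W(A),\qquad \rho^{(t)}=\rho:=\frac{\mu}{1-\mu s}. \tag{H}
$$

Since $UA$ is singular, $\mu>0$. Thus $0<\mu s<1$ and $\rho>\mu$.

A code drawn from $\gamma(B,s)$ has arbitrary entries in $[-B,B]$, and its sparsity $k=|S|$ is uniform between $0$ and $s$. In [1], the probability $\Pr(k<u)$ is evaluated as $u/s$. To make this precise, we take $k$ to be the integer part of a uniform variable on $(0,s)$, so that

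$$
\Pr(k<u)\ge u/s\qquad(0\le u\le s). \tag{6}
$$

Remark 1 treats the other natural convention. The benchmark is the LISTA error bound $sB\exp(c_0t)$ of [3], where $c_0=\log((2s-1)\mu)$.

### 4.1 EBT with the full $\ell_1$ norm

We begin with the statement in question.

**Claim 1** ([1, Theorem 1]). *Assume (H), draw $x^\star$ from $\gamma(B,s)$, and run (2) with the threshold (3). Then*

$$
\|x^{(t)}-x^\star\|_2\le q_0\exp(c_1t),
$$

*where $q_0<sB$ and $c_1<c_0$ with probability $1-\mu s$.*

**Proposition 1 (Failure of the $\ell_1$ threshold).** *Consider (2) with the threshold (3).*

*(a) For every $s\ge2$, there is an instance of (H) in which $x^{(t)}=0$ for all $t$ and all $y$. Claim 1 is false in this instance.*

*(b) For every $s\ge2$, there are a dictionary with $(2s-1)\mu<1$, weights in $\mathcal W(A)$ and a distribution $\gamma(B,s)$ for which the conclusion of Claim 1 fails for every choice of the coefficients $\rho^{(t)}\ge0$.*

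*(c) In every instance of (H) with $n\ge2m$ and $U^{(t)}$ independent of $t$, some code with exactly one nonzero entry gives $x^{(t)}=0$ for all $t$.*

Part (b) shows that adjusting $\rho$ cannot repair the claim. Part (c) shows that stalling is not limited to special dictionaries.

### 4.2 Top-$s$ EBT on LISTA

**Theorem 1 (Convergence of top-$s$ EBT-LISTA).** *Assume (H) and run (2) with the threshold (5). For every $x^\star$ with $1\le k\le s$ and every $t\ge0$, we have $\mathrm{supp}(x^{(t)})\subseteq S$ and*

$$
\|x^{(t)}-x^\star\|_2\le\|x^{(t)}-x^\star\|_1\le\|x^\star\|_1\,(2k\rho-\mu)^t. \tag{7}
$$

*Consequently, for $x^\star$ drawn from $\gamma(B,s)$, we have $\|x^{(t)}-x^\star\|_2\le q_0\exp(c_1t)$, where $q_0<sB$ and $c_1<c_0$ with probability at least $1-\mu s$.*

The constants are exactly those announced in the appendix of [1], because

$$
2k\rho-\mu=\Big(k+k\,\frac{1+\mu s}{1-\mu s}-1\Big)\mu .
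$$

The same proof shows what remains true for the unmodified network.

**Proposition 2 (A valid rate for the $\ell_1$ threshold).** *Assume (H), let $1\le k\le s$, and run (2) with the threshold (3). If $\|U^{(t)}A_{:,j}\|_1\le L$ for all $t$ and all $j\in S$, then*

$$
\|x^{(t)}-x^\star\|_2\le\|x^\star\|_1\big((k-1)\mu+k\rho L\big)^t .
$$

One may always take $L=1+(n-1)\mu$. The rate claimed in [1] corresponds to $L=1+\mu s<2$, whereas by Section 3 some column of $U^{(t)}A$ always has $\ell_1$ norm at least $2$.

**Remark 1.** Suppose that $k$ is instead uniform on $\{0,\dots,s\}$. Proposition 1 and all deterministic bounds are unchanged, and the probability bound in Theorem 1 is multiplied by $s/(s+1)$. Under this convention, some loss is unavoidable for both (3) and (5). Take $s=1$, $\mu<1/2$ and nonzero entries equal to $B$. A nonzero code then has first-layer error at least $\rho B>\mu B=sB\exp(c_0)$, so the conclusion holds with probability only $1/2<1-\mu$.

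### 4.3 Top-$s$ EBT on LISTA with support selection

We use support selection as defined in [3]. Entries of magnitude at most $b^{(t)}$ are set to zero. Any other entry is left unchanged if it is among the $P_t$ largest in magnitude, and is shrunk by $b^{(t)}$ otherwise.

**Theorem 2 (Convergence with support selection).** *Theorem 1 remains true with support selection. If moreover $1\le k<s(1-\mu s)$ and $P_t\ge s$ for all large $t$, then for all large $t$,*

$$
\|x^{(t+1)}-x^\star\|_2\le k\mu\,\|x^{(t)}-x^\star\|_2 .
$$

On the event where the rate improves, this gives the two phases described in [1, Theorem 2]. We do not claim the further comparisons made there between the networks with and without EBT.

## 5. A Numerical Example

Let $A=[I,H]$, where $H$ is the orthogonal Sylvester–Hadamard matrix of order $64$, and take $U^{(t)}=A^T$ and $s=2$. By Appendix B.1, (H) holds with $\mu=1/8$ and $\rho=1/6$. Let $x^\star$ be the first unit vector. The nonzero entries of $A^Ty$ are one $1$ and sixty-four copies of $1/8$, so (4) would read $8\le1/8$. Direct calculation gives the following values.

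| Threshold | $b^{(0)}$ | Exact error at layer $t$ | Right side of (7) |
|---|---|---|---|
| $\ell_1$ rule (3) | $3/2$ | $1$ | $(5/24)^t$ |
| Top-$s$ rule (5) | $3/16$ | $(3/16)^t$ | $(5/24)^t$ |

## 6. Conclusion

The full $\ell_1$ norm of the residual collects interference from all $n$ coordinates, and the resulting threshold can erase the signal. Restricted to the $s$ largest entries, it estimates the true error to within a relative error of $\mu s$. The guarantee intended in [1] follows from that fact in a few lines.

## Appendix A. Related works

The closest work is [1], which supplies the EBT mechanism, the value of $\rho$ and the plan of bounding the residual on both sides by the error. The pattern of excluding false positives and then contracting the $\ell_1$ error comes from [3, 4]. Jiao et al. [5] carry the support and the error through a single induction using (1), with thresholds fixed in advance.

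We keep this outline and add the norm in (5). With it, one triangle inequality gives both bounds on the threshold, and one entrywise estimate replaces the contradiction argument and the double summation in [1]. We know of no earlier counterexample to Claim 1 or correction of it.

Other adaptive thresholds have also been studied. Behrens et al. [6] feed $\|r^{(t)}\|_1$ to a recurrent network that predicts the threshold. HyperLISTA [7] uses the $\ell_1$ norm of a pseudoinverse residual, while its theorems set the threshold from the true error. In [8, 9], the threshold is an order statistic of the vector being thresholded, and convergence is proved under coherence conditions.

Using the largest entries of the back-projected residual as a proxy for the error is familiar from CoSaMP [10]. Our counterexamples use the classical union of two incoherent bases [11] and the trace argument for the Welch bound [12].

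## Appendix B. Theoretical Analysis

### B.1 Proof of Proposition 1

The conclusion of Claim 1 implies that, with probability at least $1-\mu s$,

$$
\|x^{(1)}-x^\star\|_2<s(2s-1)\mu B. \tag{8}
$$

In (a) and (b), we let the nonzero entries of $x^\star$ be $\pm B$. Since $s\ge2$, we have $\Pr(x^\star\ne0)\ge1/2$.

For $\ell$ a power of $2$, let $H_\ell$ be the orthogonal Sylvester–Hadamard matrix. Its entries are $\pm\ell^{-1/2}$ and its first row is positive. Put $A_\ell=[I,H_\ell]$.

The first column of $A_\ell$ is $a=\ell^{-1/2}\sum_jh_j$, where the $h_j$ are the columns of $H_\ell$. Any $u$ with $\langle u,a\rangle=1$ therefore has $\langle u,h_j\rangle\ge\ell^{-1/2}$ for some $j$. The matrix $A_\ell^T$ attains this bound, so $\mu(A_\ell)=\ell^{-1/2}$ and $A_\ell^T\in\mathcal W(A_\ell)$.

Each half of $A_\ell^Ty=(y,H_\ell^Ty)$ is the image of the other half under a matrix with entries $\pm\ell^{-1/2}$. Hence

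$$
\|A_\ell^Ty\|_\infty\le\ell^{-1/2}\|A_\ell^Ty\|_1\qquad\text{for all }y. \tag{9}
$$

**(a)** Take $A=A_\ell$ with $\sqrt\ell\ge2s^2$, $U^{(t)}=A^T$ and $\rho^{(t)}=\rho$. Then (H) holds. By (9) and $\rho>\mu$, every entry of $A^Ty$ has magnitude at most $b^{(0)}$. So $x^{(1)}=0$, and every later layer repeats the first.

A nonzero code thus has error at least $B>s(2s-1)\mu B$. Therefore (8) fails with probability at least $1/2$, whereas $\mu s\le1/4$.

**(b)** Take $A=\mathrm{diag}(A_\ell,A_{\ell'})$ with $\sqrt\ell\ge4s^2$ and $\sqrt{\ell'}\ge4s\ell$, and take $U^{(t)}=A^T$. The argument above gives $\mu=\ell^{-1/2}$ and $A^T\in\mathcal W(A)$. The right side of (8) is less than $B/2$. Choose one of the two blocks by a fair coin, independently of $k$, and place the code in the identity part of that block.

If $\rho^{(0)}\ge1/\sqrt{\ell'}$, then by (9) every nonzero code in the second block gives $x^{(1)}=0$. Its error is at least $B$.

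If $\rho^{(0)}<1/\sqrt{\ell'}$, consider a nonzero code $(v,0,0,0)$ in the first block. Then $A^Ty=(v,H_\ell^Tv,0,0)$, so

$$
b^{(0)}\le\frac{(1+\sqrt\ell)\,sB}{4s\ell}\le\frac{B}{2\sqrt\ell}.
$$

By (1), the error is at least

$$
\|\mathrm{sh}_{b^{(0)}}(H_\ell^Tv)\|_2\ge\|v\|_2-\sqrt\ell\,b^{(0)}\ge B/2.
$$

In both cases (8) fails with probability at least $1/4$, whereas $\mu s\le1/8$.

**(c)** Write $U$ for the common weight. The matrix $G=UA$ has trace $n$ and rank at most $m$. Bounding the trace by the sum of the singular values gives $n\le\sqrt m\,\|G\|_F$. Some column $g=G_{:,j}$ therefore has $\|g\|_2^2\ge n/m\ge2$. Since $g_j=1$ and $|g_i|\le\mu<1$ for $i\ne j$,

$$
\|g\|_\infty=1\le\sum_{i\ne j}g_i^2\le\mu\|g\|_1\le\rho\|g\|_1 .
$$

If $x^\star$ is $B$ times the $j$-th unit vector, then $Uy=Bg$. So $x^{(1)}=0$, and every later layer repeats the first. ∎

### B.2 Proof of Theorem 1

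Suppose that $e=x^{(t)}-x^\star$ is supported in $S$, as it is for $t=0$. Put $E=\|e\|_1$ and $w=(I-U^{(t)}A)e$. The layer reads

$$
x^{(t+1)}=\mathrm{sh}_b(x^\star+w),\qquad b=\rho\,\|e-w\|_{(s)},
$$

and Definition 1 gives $|w_i|\le\mu(E-|e_i|)$ for every $i$.

Since $\|e\|_{(s)}=E$, the triangle inequality gives

$$
|b-\rho E|\le\rho\|w\|_{(s)}\le\rho s\mu E=(\rho-\mu)E,
$$

that is,

$$
\mu E\le b\le(2\rho-\mu)E. \tag{10}
$$

Now apply (1). For $i\notin S$, we have $|x_i^\star+w_i|\le\mu E\le b$, so $x^{(t+1)}_i=0$. For $i\in S$,

$$
|x_i^{(t+1)}-x_i^\star|\le|w_i|+b\le2\rho E-\mu|e_i|. \tag{11}
$$

The new error is thus supported in $S$, and summing (11) bounds its $\ell_1$ norm by $(2k\rho-\mu)E$. Induction proves (7).

Set $q_0=\|x^\star\|_1\le kB$ and $c_1=\log(2k\rho-\mu)$. If $k=0$, all iterates vanish, and we take $q_0=0$ and any $c_1<c_0$ instead. Then $q_0<sB$ and $c_1<c_0$ whenever $k\rho<s\mu$, that is, whenever $k<s(1-\mu s)$. By (6), this event has probability at least $1-\mu s$. ∎

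### B.3 Proof of Proposition 2

Repeat B.2 with $b=\rho\|e-w\|_1$. The lower bound in (10) still holds because $\|\cdot\|_1\ge\|\cdot\|_{(s)}$, so the support stays in $S$. The upper bound becomes $b=\rho\|U^{(t)}Ae\|_1\le\rho LE$. Summing $|w_i|+b$ over $S$ gives the factor $(k-1)\mu+k\rho L$. ∎

### B.4 Proof of Theorem 2

The support selection operator has both properties in (1), so B.2 applies unchanged.

If $1\le k<s(1-\mu s)$, then $2k\rho-\mu<(2s-1)\mu<1$, and the error tends to zero. For all large $t$, we therefore have $2\rho E<\min_{i\in S}|x_i^\star|$ and $P_t\ge k$. By (10),

$$
|x_i^\star+w_i|>(2\rho-\mu)E\ge b\ge|w_j|\qquad(i\in S,\ j\notin S).
$$

So the entries in $S$ are the $k$ largest and pass unchanged, while all others become zero. The new error is the restriction of $w$ to $S$, whose $\ell_2$ norm is at most $\sqrt k\,\mu E\le k\mu\|e\|_2$. ∎
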